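# A Model-Free Policy with a Constant-Factor Guarantee for Frictionless Commodity Storage with Comparable Injection and Withdrawal Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal commodity storage policies depend on a high-dimensional model of forward curve evolution that is hard both to estimate and to optimize against. We ask how much value a merchant can secure with no such model. We consider an initially empty asset with constant capacities and no trading frictions, and propose a policy that compares the spot price with one weighted average of the current forward curve. If the injection capacity is between 6/13 and one times the withdrawal capacity, this policy earns at least 1/13 of the optimal value in every price model in which futures prices are martingales. The constant does not depend on the horizon, the size of the asset, or the law of prices. For other capacities the guarantee is proportional to the smaller capacity divided by the larger one, and this order is optimal for large assets and long horizons. With equal capacities, no model-free policy guarantees more than 1/3 for all asset sizes and horizons. The rolling intrinsic policy has no positive guarantee, even with seven stages. With positive marginal costs our bound holds up to an additive term, and a purely multiplicative model-free guarantee is in general impossible.

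*Keywords:* dynamic programming; approximation guarantees; real options; commodity storage; model risk

## 1. Introduction

A commodity storage asset lets a merchant buy now and sell later, subject to limits on space and on the amounts injected and withdrawn in each period. Before each trade the merchant observes the forward curve, which lists the risk-neutral expectations of all future spot prices. An optimal trade depends on more than this curve. It also depends on how the curve will move.

This dependence creates two difficulties. The first is computational, because the resulting Markov decision process has one state variable for each maturity. Lai, Margot, and Secomandi (2010) and Nadarajah, Margot, and Secomandi (2015; hereinafter NMS) respond with approximate dynamic programs (ADPs) whose value functions keep one or two prices. NMS derive such ADPs by relaxing approximate linear programs. They give error bounds that vanish as the correlation matrix of a lognormal price model approaches certain matrices of rank one or two. The second difficulty is that the price model may be wrong (Hénaff et al. 2013, Secomandi et al. 2015).

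Practitioners avoid both difficulties with the rolling intrinsic (RI) policy, which repeatedly optimizes as if the current curve were certain. This policy is nearly optimal in many experiments (Lai et al. 2010, Secomandi 2015), but it can perform poorly when capacities are tight (Wu et al. 2012). These findings leave a basic question open. Can a policy that reads only the forward curve secure a fixed share of the value of storage, however that curve evolves?

We show that it can for a frictionless, initially empty asset with constant and comparable injection and withdrawal capacities. Our policy plans to sell its inventory at a linearly declining rate, a schedule that we call a *taper*. At each stage it chooses the taper with the best average futures price among those that leave some withdrawal capacity unused. It then trades above or below plan according to whether the spot price is below or above that average. The work per stage is linear in the number of maturities.

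The policy earns at least 1/13 of the optimal value when the injection capacity is between 6/13 and one times the withdrawal capacity. This range includes the capacity ratio of the NMS instances. The benchmark merchant knows the price model and may observe signals other than the curve. Prices may be heavy tailed, non-Markovian, and arbitrarily correlated.

The proof is pathwise. We represent the inventory of any competing policy as a collection of tapers and hedge it with futures. On every price path and at every stage, the hedged gain of the competitor is at most 13 times that of our policy, which is never negative. The same quantity therefore gives both a lower and an upper bound on the value of storage.

We also establish what cannot be achieved. With equal capacities, the best model-free guarantee that holds for all asset sizes and horizons lies between 1/13 and 1/3. For assets that are not too fast, every model-free policy that is optimal under deterministic prices, including RI, has no positive guarantee. Policies that monitor a fixed number of nearby futures prices have no guarantee that is uniform in the size of the asset. Finally, the dependence of our bound on the capacity ratio and its restriction to frictionless assets cannot be removed.

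The closest guarantees that we know of are of different kinds. Simple policies are optimal for frictionless assets that can be filled or emptied in one stage (Lai et al. 2010, Secomandi 2015). Competitive ratios for online trading and storage depend on bounds on the range of prices (El-Yaniv et al. 2001, Chau et al. 2015). Correa et al. (2023) and Anunrojwong et al. (2026) compare online trading with hindsight under independence assumptions, and Correa et al. observe that no fraction of the hindsight profit can be secured under arbitrary correlation. Simulation-based methods allow general correlation, but they need a simulator and give additive errors (Zhang and Jaillet 2025).

Several ingredients of our approach have precedents. Trading toward a weighted average of forecasts is optimal in the linear-quadratic model of Gârleanu and Pedersen (2013). Comparing policies path by path after subtracting a martingale is the information relaxation technique of Brown et al. (2010). Our bound can be read as a resource augmentation result in the sense of Kalyanasundaram and Pruhs (2000). The trade-off in §5.1 is of the consistency-robustness type studied by Lykouris and Vassilvitskii (2021).

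We state the problem in §2, introduce the policy in §3, and analyze it in §4. We study the limits of model-free management in §5 and conclude in §6. Appendix A treats computation, and Appendix B contains the proofs.

## 2. Background Material

In §2.1 we describe the storage problem, which is that of NMS without frictions and with a general price model. In §2.2 we define our performance criterion.

### 2.1. Commodity Storage Problem

Trading occurs at stages $i=0,\dots,N-1$. The asset has space $\bar x$, injection capacity $C^I$, and withdrawal capacity $C^W$. We treat both capacities as positive numbers and assume, without loss of generality, that neither exceeds $\bar x$. Let $y_i$ be the inventory *after* the stage $i$ trade. The asset starts empty, so $y_{-1}=0$. An inventory sequence is *feasible* if
$$0\le y_i\le \bar x,\qquad -C^W\le y_i-y_{i-1}\le C^I,\qquad \forall i.$$

The stage $i$ futures price for delivery at stage $j\ge i$ is $F_{i,j}$. The forward curve is $F_i:=(F_{i,i},\dots,F_{i,N-1})$ and the spot price is $s_i:=F_{i,i}$. Each price is already multiplied by the deterministic discount factor of its delivery date. Leftover inventory is worthless, so we set $F_{i,j}:=0$ for $j\ge N$.

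A *price model* consists of a filtration $(\mathcal G_i)$ and adapted, integrable spot prices under a risk-neutral measure, with
$$F_{i,j}=\mathbb E[s_j\mid\mathcal G_i].\tag{1}$$
We assume nothing else about prices. The multimaturity Black model used by NMS is one example.

Except in §5.3, the asset is *frictionless*: it has no marginal costs and no in-kind losses. Its value is
$$V:=\sup_y\ \mathbb E\Big[\sum_{i=0}^{N-1}s_i(y_{i-1}-y_i)\Big],\tag{2}$$
where the supremum is over feasible sequences adapted to $(\mathcal G_i)$. Doing nothing is feasible, so $V\ge0$.

### 2.2. Model-Free Policies

A policy is *model free* if its stage $i$ decision depends only on the asset parameters, the curves $F_0,\dots,F_i$, and possibly independent randomization. We write $L^\pi$ for the expected cash flow of policy $\pi$. For $\theta\ge0$, we say that $\pi$ *guarantees* $\theta$ if $L^\pi\ge\theta V$ in every price model.

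Our bounds involve the constants
$$C:=\max\{C^I,C^W\},\qquad \kappa:=\frac{\min\{C^W,\ 13C^I/6\}}{C}.$$
We have $\min\{C^I,C^W\}/C\le\kappa\le1$, with $\kappa=1$ when $6C^W/13\le C^I\le C^W$. In §§3 and 4 we measure volume in units such that $C=1$. Then $\bar x\ge1$, and we put $n:=\min\{\lfloor\bar x\rfloor,N\}$.

## 3. The Taper Policy

We introduce an accounting device in §3.1 and use it to define the policy in §3.2.

### 3.1. Tapers and Books

For $h\in\{1,\dots,n\}$, the *taper of length $h$* sells one unit over the next $h$ stages, in amounts proportional to $h,h-1,\dots,1$. Its stage $i$ price is
$$P_i(h):=\sum_{j=1}^{h}\frac{2(h+1-j)}{h(h+1)}\,F_{i,i+j}.\tag{3}$$
Its first sale is $2/(h+1)$. What remains after that sale is $(h-1)/(h+1)$ units on the taper of length $h-1$.

A *book* is a vector $m\in\mathbb R^n_+$, where $m(h)$ is the inventory assigned to the taper of length $h$. Its total inventory and its next scheduled sale are
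$$|m|:=\sum_h m(h),\qquad r(m):=\sum_h\frac{2m(h)}{h+1}.$$
After this sale the book becomes $Rm$, where
$$(Rm)(h-1):=\frac{h-1}{h+1}\,m(h)\quad(2\le h\le n),\qquad (Rm)(n):=0.$$
Thus $|Rm|=|m|-r(m)$. We denote by $e_h$ the book with one unit on the taper of length $h$.

Consider books $p_0,\dots,p_{N-1}$, with $p_{-1}:=0$. Their stage $i$ *gain* is
$$\Gamma_i(p):=\sum_h\big(p_i(h)-(Rp_{i-1})(h)\big)\big(P_i(h)-s_i\big).\tag{4}$$
Let $q_{i-1,j}$ be the sale that $p_{i-1}$ schedules for stage $j\ge i$. Define $M_0(p):=0$ and
$$M_i(p):=\sum_{j\ge i}q_{i-1,j}(F_{i,j}-F_{i-1,j}),\qquad i\ge1.$$
A merchant who shorts futures against all scheduled sales earns $-M_i(p)$ on this hedge. Lemma 3.1 shows that the gains add up to the hedged cash flow.

**Lemma 3.1.** *For every sequence of curves and every sequence of books,*
$$\sum_i\big[s_i(|p_{i-1}|-|p_i|)-M_i(p)\big]=\sum_i\Gamma_i(p).\tag{5}$$
*If the books are bounded and adapted in a price model, then the inventory sequence $(|p_i|)$ has expected cash flow $\mathbb E\sum_i\Gamma_i(p)$.*

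### 3.2. Definition of the Policy

The *taper policy* maintains a quantity $z_i$ and a taper length $h_i$, starting from $z_{-1}=0$ and $h_{-1}=1$. At stage $i$ it performs three steps.

*Step 1.* Compute the quantity that the previous plan would leave,
$$\hat z_i:=\frac{h_{i-1}-1}{h_{i-1}+1}\,z_{i-1}.$$

*Step 2.* Call $h\in\{1,\dots,n\}$ *eligible* if $\hat z_i\le 6h/13$. Let $h_i$ maximize $P_i(h)$ over the eligible lengths, with ties broken in favor of the shortest. Put $\lambda_i:=P_i(h_i)$.

*Step 3.* Trade to the inventory $\kappa z_i$, where
$$z_i:=\begin{cases}\hat z_i+6/13,& s_i<\lambda_i,\\ (\hat z_i-1/13)^+,& s_i\ge\lambda_i.\end{cases}$$

Eligibility forces a large inventory onto a long taper, which keeps some withdrawal capacity uncommitted.

Let $\mu_i:=P_i(h_{i-1}-1)$ be the current price of the previous plan, with $\mu_i:=\lambda_i$ if $h_{i-1}=1$. Let $G_i$ be the gain (4) of the books $z_ie_{h_i}$, and let $L$ be the expected cash flow of the taper policy.

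**Proposition 3.2.** *The taper policy is well defined, feasible, and model free. Moreover, $\lambda_i\ge\mu_i$ and*
$$13\,G_i=6(\lambda_i-s_i)^++\min\{1,13\hat z_i\}(s_i-\lambda_i)^++13\hat z_i(\lambda_i-\mu_i).\tag{6}$$
*Hence $G_i\ge0$ on every path, and $L=\kappa\,\mathbb E\sum_iG_i$ in every price model.*

The three terms in (6) come from adding to the plan at a low spot price, selling early at a high spot price, and switching to a better taper.

## 4. Performance Analysis

Our main result is Theorem 4.1.

**Theorem 4.1.** *Consider a frictionless, initially empty asset with constant capacities. For every horizon, every amount of space, and every price model satisfying (1),*
$$\frac{\kappa}{13}\,V\le L\le V.$$
*In particular, the taper policy guarantees $1/13$ when $6C^W/13\le C^I\le C^W$.*

Theorem 4.1 follows from a statement that involves no probabilities.

**Proposition 4.2.** *To every sequence of curves and every feasible inventory sequence $y$ one can attach books $p_i$ such that*

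(i) *$|p_i|=y_i$;*

(ii) *$p_i$ is a measurable function of $(y_0,\dots,y_i)$ and $(F_0,\dots,F_i)$; and*

(iii) *$\Gamma_i(p)\le13\,G_i$ at every stage $i$.*

The difficulty is that the competitor's inventory can be far above or far below ours. We handle it by keeping the competitor's inventory in two accounts. The first is a book $m_i$ whose tapers have length at most
$$k_i:=\max\{1,\lfloor y_i\rfloor\},$$
which is roughly the time that the competitor needs to empty the asset. The second is an amount $w_i$ placed on our policy's taper.

Start from $m_{-1}=0$ and $w_{-1}=0$. At stage $i$, let $\beta_i:=y_i-|Rm_{i-1}|$ and set
$$(m_i,w_i):=\begin{cases}(Rm_{i-1}+\beta_ie_{k_i},\ 0),&\text{if $k_i$ is eligible at stage $i$},\\ (Rm_{i-1},\ \beta_i),&\text{otherwise.}\end{cases}\tag{7}$$
The books in Proposition 4.2 are $p_i:=m_i+w_ie_{h_i}$.

In the first case of (7), the competitor uses a taper that our policy could have chosen, so its price is at most $\lambda_i$. In the second case, our policy holds enough inventory for its own gains to cover those of the competitor. Lemma 4.3 makes this precise.

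**Lemma 4.3.** *At every stage:*

(i) *$\beta_i\ge0$, $w_i\ge0$, $m_i$ is a book supported on $\{1,\dots,k_i\}$, and $|m_i|+w_i=y_i$;*

(ii) *$w_i\le13z_i$, and $w_i>0$ implies $h_i>k_i$; and*

(iii) *$r(p_i)\le5$.*

Part (iii) is the central estimate. Tapers opened at many stages and inventory levels overlap, and a term-by-term bound on their sales would grow with the size of the asset. We show instead that a high scheduled sale forces a fast decline in later scheduled sales. This feedback bounds the total by an absolute constant.

Proposition 4.2 also bears on valuation. The sum $\sum_iM_i(p)$ has mean zero for every adapted feasible $y$, so it is a dual feasible penalty in the sense of Brown et al. (2010). By (5), even a merchant with perfect foresight earns at most $13\sum_iG_i$ after paying this penalty. Thus
$$\kappa\,\mathbb E\sum_iG_i\ \le\ V\ \le\ 13\,\mathbb E\sum_iG_i.\tag{8}$$
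Both bounds can be estimated from sample paths of the curve, with no value function approximation and no nested simulation. They depend on the price model only through the law of these paths. Hence, information that leaves the forward curve unchanged raises the value of such an asset by a factor of at most $13/\kappa$.

## 5. Limits of Model-Free Management

We bound the achievable guarantees in §5.1, consider policies that monitor few prices in §5.2, and treat frictions in §5.3. Every example has positive prices and finitely many scenarios. The examples are not lognormal, so they do not contradict the numerical evidence cited in §1.

The results in §§5.1 and 5.2 concern assets that are not too fast. Let $g:=\lceil1+C^I/C^W\rceil$.

**Assumption 5.1.** *The integer $\ell>g$ satisfies $\ell C^W\le\min\{\bar x,\ (N-1-\ell)C^I\}$.*

For fixed capacities, $\ell$ can be arbitrarily large when $\bar x$ and $N$ are large.

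### 5.1. Upper Bounds on Guarantees

**Proposition 5.2.** *Suppose Assumption 5.1 holds. Let a model-free policy guarantee $\theta\ge0$ and earn at least $\eta V$ in every deterministic price model, where $\eta\ge0$. Then*
$$\eta+\Big(1-\frac g\ell\Big)\Big(1+\frac{C^I}{C^W}\Big)\theta\le1\qquad\text{and}\qquad\theta\le\frac{C^I}{C^I+C^W}.\tag{9}$$

For given capacities, let $\theta^*$ be the supremum of the guarantees that model-free policies can achieve for all $\bar x$ and $N$. Taking $\eta=\theta$ and $\ell\to\infty$ in (9), and using Theorem 4.1, gives
$$\frac{\kappa}{13}\le\theta^*\le\min\Big\{\frac{C^I}{C^I+C^W},\ \frac{C^W}{C^I+2C^W}\Big\}\le\kappa.$$
The guarantee in Theorem 4.1 is therefore within a factor of 13 of $\theta^*$ for every capacity ratio. With equal capacities, $1/13\le\theta^*\le1/3$.

The first inequality in (9) has a direct consequence for reoptimization.

**Corollary 5.3.** (i) *Under Assumption 5.1, a model-free policy that is optimal in all deterministic price models has no positive guarantee. This applies to the RI policy.*

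(ii) *Let $\varepsilon\in[0,1]$. Consider the policy that holds $1-\varepsilon$ times the RI inventory plus $\varepsilon$ times the taper policy inventory. It is feasible, earns at least $(1-\varepsilon)L^{\mathrm{RI}}+\varepsilon\kappa V/13$ in every price model, and guarantees $\varepsilon\kappa/13$.*

Part (i) already applies when $C^I=C^W=1$, $\bar x=3$, and $N=7$. The RI policy can commit all of its future withdrawal capacity to a small spread, which leaves it unable to react to a much larger shock. By (9), some deterministic value must be given up to prevent this outcome. Part (ii) shows that giving up the fraction $\varepsilon$ buys a guarantee proportional to $\varepsilon$.

### 5.2. Policies That Monitor Few Prices

Call a policy a *$k$-price policy* if its stage $i$ decision depends only on the price model, the initial curve, and the prices $F_{u,j}$ with $u\le i$ and $u\le j<u+k$. Without reoptimization, the greedy policies of the NMS ADPs are $k$-price policies with $k\le3$.

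**Proposition 5.4.** *Under Assumption 5.1, there is a price model with $V>0$ in which every $k$-price policy earns at most*
$$\frac{(k-1)(C^I+C^W)}{\ell\,C^W}\,V.$$

In the worst case for a large asset, observing the whole curve without a model is thus more useful than knowing the model and observing only the front of the curve. Proposition 5.4 does not cover reoptimized ADPs.

### 5.3. Frictions

Suppose that injections and withdrawals have nonnegative marginal costs $c^I$ and $c^W$, and that there are no in-kind losses. Put $c:=c^I+c^W$. Let $V^c$ and $L^c$ be the optimal value and the value of the taper policy, both net of these costs.

**Proposition 5.5.** (i) *If the discount factors are at most one, then $L^c\ge(\kappa/13)(V^c-6cCN)$.*

(ii) *If $c>0$, $N\ge3$, and there is no discounting, then no model-free policy earns a fixed positive fraction of $V^c$ in every price model.*

## 6. Conclusions

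For frictionless, initially empty storage with constant and comparable capacities, the forward curve alone suffices to secure a constant share of the optimal value under every martingale price model. In this setting, high dimensionality and model error together cost at most a constant factor. For assets that are not too fast, a model-free policy must forgo some deterministic value to obtain such a guarantee, and the RI policy does not.

Our guarantee is a worst-case statement, far below the performance that good heuristics show on calibrated instances, and we have not tested the taper policy numerically. We have also not determined the best constant, which for equal capacities lies between 1/13 and 1/3. Proposition 5.5 shows that a multiplicative guarantee with frictions needs more information than the forward curve provides, or restrictions on the price model.

## Appendix A. Computational Complexity Analysis

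Fix a stage $i$ and let $S_j:=\sum_{u=1}^jF_{i,i+u}$. By (3),
$$P_i(h)=\frac{2}{h(h+1)}\sum_{j=1}^hS_j.$$
Two running sums give all $n$ taper prices in $O(n)$ arithmetic operations, and Step 2 takes $O(n)$ comparisons. Steps 1 and 3 and formula (6) take constant time. A decision thus requires $O(N)$ operations. Evaluating $\sum_iG_i$ on a given path of curves requires $O(N^2)$ operations.

## Appendix B. Proofs

**Proof of Lemma 3.1.** Let $A_i:=\sum_hp_i(h)P_i(h)$ and $A_{-1}:=0$. We have $A_{N-1}=0$ because prices beyond the horizon are zero. For $i\ge1$, valuing the schedule of $p_{i-1}$ at the old and the new curve gives
$$\sum_{j\ge i}q_{i-1,j}F_{i-1,j}=A_{i-1},\qquad \sum_{j\ge i}q_{i-1,j}F_{i,j}=s_i\,r(p_{i-1})+\sum_h(Rp_{i-1})(h)P_i(h).$$
The second expression minus the first is $M_i(p)$. Adding (4) and using $|Rp_{i-1}|+r(p_{i-1})=|p_{i-1}|$ yields
$$\Gamma_i(p)+M_i(p)=s_i(|p_{i-1}|-|p_i|)+A_i-A_{i-1}.$$
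This equality also holds for $i=0$. Summing over $i$ proves (5). If the books are bounded and adapted, then each $q_{i-1,j}$ is bounded and $\mathcal G_{i-1}$-measurable, so $\mathbb E M_i(p)=0$ by (1). □

**Proof of Proposition 3.2.** We show by induction that an eligible length exists and that
$$0\le z_i\le 6(h_i+1)/13.\tag{B1}$$
Inequality (B1) holds for $i=-1$. Suppose it holds for $i-1$. Then $\hat z_i\le6(h_{i-1}-1)/13$. If $h_{i-1}\ge2$, the length $h_{i-1}-1$ is eligible, so $\lambda_i\ge\mu_i$. If $h_{i-1}=1$, then $\hat z_i=0$, every length is eligible, and $\lambda_i=\mu_i$. In both cases $0\le z_i\le\hat z_i+6/13\le6(h_i+1)/13$.

By (B1), $z_i\le12n/13\le\bar x$ and
$$0\le z_{i-1}-\hat z_i=\frac{2z_{i-1}}{h_{i-1}+1}\le\frac{12}{13}.$$
Step 3 then gives $-1\le z_i-z_{i-1}\le6/13$. Because $\kappa\le C^W\le1$ and $6\kappa/13\le C^I$, the sequence $(\kappa z_i)$ is feasible. It is model free by construction.

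Finally, (4) gives
$$G_i=z_i(\lambda_i-s_i)-\hat z_i(\mu_i-s_i)=(z_i-\hat z_i)(\lambda_i-s_i)+\hat z_i(\lambda_i-\mu_i).$$
Substituting Step 3 gives (6). Lemma 3.1 gives the expression for $L$. □

**Proof of Lemma 4.3.** Feasibility and $C=1$ imply $|y_i-y_{i-1}|\le1$ and $y_i\le\min\{\bar x,N\}$. With $k_{-1}=1$, it follows that
$$k_i\le n,\qquad y_i<k_i+1,\qquad|k_i-k_{i-1}|\le1.\tag{B2}$$

(i) We use induction, starting from $m_{-1}=0$ and $w_{-1}=0$. Write $k:=k_{i-1}$. Since $m_{i-1}$ is supported on $\{1,\dots,k\}$ and $|m_{i-1}|\le y_{i-1}$,
$$|Rm_{i-1}|\le\frac{k-1}{k+1}\,y_{i-1}=y_{i-1}-\frac{2y_{i-1}}{k+1}.$$
If $k=1$, this bound is zero. If $k\ge2$, then $y_{i-1}\ge k$, so the bound is at most $y_{i-1}-1\le y_i$. In both cases $\beta_i\ge0$.

The book $Rm_{i-1}$ is supported on lengths at most $k-1$, and $k-1\le k_i$ by (B2). The remaining claims now follow from (7).

(ii) If $w_i=0$, there is nothing to prove. If $w_i>0$, then $k_i$ is not eligible, so $\hat z_i>6k_i/13$. Because $h_i$ is eligible, $h_i>k_i$. Moreover,
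$$13z_i\ge13\hat z_i-1>6k_i-1\ge k_i+1>y_i\ge w_i.$$

(iii) Define
$$Q_i:=r(m_i)-\frac{2|m_i|}{k_i+1}.$$
The support property in part (i) gives $Q_i\ge0$. We show by induction that $Q_i\le3$, starting from $Q_{-1}=0$.

Inventory added at length $k_i$ contributes equally to the two terms of $Q_i$. Hence, in both cases of (7),
$$Q_i=r(Rm)-\frac{2|Rm|}{k_i+1},\qquad m:=m_{i-1}.\tag{B3}$$
If $m=0$, then $Q_i=0$. Otherwise write
$$Q:=Q_{i-1},\qquad\nu:=k_{i-1}+1,\qquad a:=|m|/\nu,\qquad r:=r(m).$$
Then $\nu\ge2$, $0<a\le1$, and $r=Q+2a$. The definition of $R$ gives
$$r(Rm)=\sum_h\frac{2(h-1)\,m(h)}{h(h+1)}=r-\sum_h\frac{2m(h)}{h(h+1)}.$$
By the Cauchy–Schwarz inequality,
$$r^2\le|m|\sum_h\frac{4m(h)}{(h+1)^2}\le2a\nu\sum_h\frac{2m(h)}{h(h+1)}.$$
Therefore $r(Rm)\le r-r^2/(2a\nu)$. We also have $|Rm|=a\nu-r\ge0$ and, by (B2), $k_i+1\le\nu+1$. Substituting into (B3),
$$\begin{aligned}
Q_i&\le Q+2a-\frac{r^2}{2a\nu}-\frac{2(a\nu-r)}{\nu+1}\\
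&=Q+\frac{2a+2r}{\nu+1}-\frac{r^2}{2a\nu}\\
&\le Q+\frac{2a+2r-r^2/(2a)}{\nu+1}\\
&=Q+\frac{4a-Q^2/(2a)}{\nu+1}.
\end{aligned}$$
The last equality uses $r=Q+2a$. Since $0<a\le1$ and $0\le Q\le3$,
$$4a-\frac{Q^2}{2a}\le4-\frac{Q^2}{2}\le\frac{(3-Q)(3+Q)}{2}\le3(3-Q).$$
As $\nu+1\ge3$, we obtain $Q_i\le3$, which completes the induction.

By part (ii), $2w_i/(h_i+1)\le2w_i/(k_i+1)$. Using part (i) and (B2),
$$r(p_i)=r(m_i)+\frac{2w_i}{h_i+1}\le Q_i+\frac{2y_i}{k_i+1}\le5.\qquad\square$$

**Proof of Proposition 4.2.** Take $p_i=m_i+w_ie_{h_i}$. Properties (i) and (ii) follow from (7) and Lemma 4.3(i). For property (iii), let
$$\hat w_i:=\frac{h_{i-1}-1}{h_{i-1}+1}\,w_{i-1},\qquad b_i:=\beta_i-\hat w_i.$$
To pass from $Rp_{i-1}$ to $p_i$, we remove $\hat w_i$ units from a taper with price $\mu_i$, and we add $\beta_i\ge0$ units to the taper of length $k_i$ or $h_i$. The length that receives these units is eligible in both cases of (7), so its price is at most $\lambda_i$. Thus
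$$\Gamma_i(p)\le\beta_i(\lambda_i-s_i)-\hat w_i(\mu_i-s_i)=b_i(\lambda_i-s_i)+\hat w_i(\lambda_i-\mu_i).\tag{B4}$$

Lemma 4.3(ii) gives $\hat w_i\le13\hat z_i$, and hence $b_i\ge-13\hat z_i$. In addition,
$$b_i=y_i-|Rp_{i-1}|=y_i-y_{i-1}+r(p_{i-1}),$$
which lies in $[-1,6]$ by Lemma 4.3(iii). Consequently,
$$b_i(\lambda_i-s_i)\le6(\lambda_i-s_i)^++\min\{1,13\hat z_i\}(s_i-\lambda_i)^+.$$
Because $\lambda_i\ge\mu_i$, the last term in (B4) is at most $13\hat z_i(\lambda_i-\mu_i)$. Comparison with (6) gives $\Gamma_i(p)\le13G_i$. □

**Proof of Theorem 4.1.** Let $y$ be adapted and feasible. The books of Proposition 4.2 are then bounded and adapted. By Lemma 3.1 and Propositions 3.2 and 4.2, the expected cash flow of $y$ is
$$\mathbb E\sum_i\Gamma_i(p)\le13\,\mathbb E\sum_iG_i=\frac{13L}{\kappa}.$$
Taking the supremum over $y$ gives the first inequality. The second holds because the taper policy is adapted and feasible. □

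**Proof of Proposition 5.2.** Cash flows are linear in inventory and the feasible set is convex. We may thus replace a randomized policy by its mean given the curves, and assume that the policy is deterministic.

Write $d_j:=s_{j+1}-s_j$ for $j\le N-2$. The cash flow of a sequence $y$ is
$$\sum_{j\le N-2}y_jd_j-y_{N-1}s_{N-1}.\tag{B5}$$
Put $t:=N-1-\ell$ and $J:=N-1-g$, so that $t<J$. Let $K$ be large. The constants in the $O(\cdot)$ terms below do not depend on $K$.

For $j\in\{t,\dots,J\}$, define the model $\mathcal M_j$ as follows. Set $s_0=K^{\ell+1}$ and $d_t=1$. At each stage $u\in\{t+1,\dots,j\}$, provided that all earlier coins were heads, a fair coin is tossed and observed before trading. Heads sets $d_u=K^{u-t}$ and tails sets $d_u=-K^{u-t}$. All other increments are zero. For large $K$, all prices exceed $K^{\ell+1}/2$.

Future shocks have mean zero. On the all-heads path, the curves through stage $u$ are therefore the same in all models $\mathcal M_j$ with $j\ge u$. Let $v_u$ be the policy's stage $u$ inventory on this path.

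The model $\mathcal M_t$ is deterministic. Holding $\ell C^W$ at stage $t$ and then emptying the asset is feasible by Assumption 5.1, so $V\ge\ell C^W$. By (B5), the policy earns at most $v_t$. Hence
$$v_t\ge\eta\,\ell C^W.\tag{B6}$$

Now consider $\mathcal M_j$ with $j>t$. A competitor can hold $C^W$ from stage $t$ through stage $j-1$. At stage $j$ it moves to $C^W+C^I$ if all coins are heads, and to zero otherwise. It then empties the asset. This plan is feasible because $C^W+C^I\le gC^W\le\bar x$ and at least $g$ stages remain. Thus
$$V\ge(K/2)^{j-t}(C^I+C^W)-O(K^{j-t-1}).$$
If the first tail occurs at stage $j$, the policy still holds at least $v_{j-1}-C^W$ at that stage. By (B5), the policy earns at most
$$(K/2)^{j-t}\big(v_j-(v_{j-1}-C^W)^+\big)+O(K^{j-t-1}).$$
Its guarantee therefore requires
$$v_j-(v_{j-1}-C^W)^+\ge\theta(C^I+C^W)-O(1/K).\tag{B7}$$

In $\mathcal M_J$, the policy's final inventory on the all-heads path is at least $v_J-gC^W$. This path has probability at least $2^{-\ell}$, and each unit left over costs at least $K^{\ell+1}/2$. The sum in (B5) is $O(K^\ell)$, and the policy's value is nonnegative. Hence
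$$v_J\le gC^W+O(1/K).\tag{B8}$$

Inequality (B7) implies $v_j\ge v_{j-1}-C^W+\theta(C^I+C^W)-O(1/K)$. Sum these inequalities over the $\ell-g$ values of $j$, and apply (B6) and (B8), to obtain
$$\eta\,\ell C^W+(\ell-g)\big[\theta(C^I+C^W)-C^W\big]\le gC^W+O(1/K).$$
Letting $K\to\infty$ and rearranging gives the first inequality in (9).

For the second inequality, repeat the construction with $d_t=-1$. In $\mathcal M_t$ the policy now earns at most $-v_t$, so $v_t=0$ and hence $v_{t+1}\le C^I$. The derivation of (B7) is unchanged. With $j=t+1$, it gives $C^I\ge\theta(C^I+C^W)-O(1/K)$. Let $K\to\infty$. □

**Proof of Corollary 5.3.** (i) Take $\eta=1$ in (9) and use $\ell>g$. The RI policy is optimal under deterministic prices by the principle of optimality.

(ii) Let $D_i$ be the optimal value of the deterministic problem that RI solves at stage $i$, with $D_N:=0$. The remainder of the stage $i$ plan is feasible at stage $i+1$. By (1), $D_i$ is therefore at most the stage $i$ cash flow of RI plus $\mathbb E[D_{i+1}\mid\mathcal G_i]$. It follows that $L^{\mathrm{RI}}\ge\mathbb E D_0\ge0$. The claims now follow from the convexity of the feasible set, the linearity of cash flows, and Theorem 4.1. □

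**Proof of Proposition 5.4.** Let $t:=N-1-\ell$. Spot prices equal 2 through stage $t$. After that they all equal 3 or all equal 1, according to a fair coin revealed at stage 1.

By Assumption 5.1, a merchant who sees the coin can hold $\ell C^W$ at stage $t$ in the high scenario, sell it afterward, and stay empty in the low scenario. Thus $V\ge\ell C^W/2$.

A $k$-price policy sees nothing that depends on the coin before stage $t-k+2$. Its stage $t$ inventories in the two scenarios therefore differ by at most $(k-1)(C^I+C^W)$. By (B5), it earns at most half this amount. □

**Proof of Proposition 5.5.** (i) In the original units, the taper policy injects at most $6\kappa CN/13$ in total, and it withdraws no more than it injects. Its discounted costs are thus at most $6\kappa cCN/13$. Combine this bound with Theorem 4.1 and $V^c\le V$.

(ii) Consider two models with $s_0=2c$ and $s_1=2c+3c/4$. In the first, all later prices equal $2c$. In the second, they all equal $2c+3c/2$ or all equal $2c-3c/2$, according to a fair coin revealed at stage 1. The two models have the same initial curve.

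In the first model every purchase loses money. A policy with nonnegative value in that model therefore buys nothing at stage 0, and by model freeness it does the same in the second model. There, a unit bought after stage 0 appreciates by at most $3c/4<c$, so the policy earns at most zero.

In the second model, a merchant can buy $\min\{C^I,C^W\}$ at stage 0, sell at stage 2 in the high scenario, and sell at stage 1 in the low scenario. The expected profit per unit is
$$\tfrac12\big(3c/2+3c/4\big)-c=c/8.$$
Hence $V^c>0$. □

## References

Anunrojwong J, Kumar A, Kumar R (2026) Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. Preprint, arXiv:2610.07285.

Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58(4):785–801.

Chau CK, Zhang G, Chen M (2015) Cost minimizing online algorithms for energy storage management with worst-case guarantee. Preprint, arXiv:1511.07559.

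Correa J, Cristi A, Dütting P, Hajiaghayi M, Olkowski J, Schewior K (2023) Trading prophets. Preprint, arXiv:2305.15566.

El-Yaniv R, Fiat A, Karp RM, Turpin G (2001) Optimal search and one-way trading online algorithms. *Algorithmica* 30(1):101–139.

Gârleanu N, Pedersen LH (2013) Dynamic trading with predictable returns and transaction costs. *J. Finance* 68(6):2309–2340.

Hénaff P, Laachir I, Russo F (2013) Gas storage valuation and hedging: A quantification of the model risk. Preprint, arXiv:1312.3789.

Kalyanasundaram B, Pruhs K (2000) Speed is as powerful as clairvoyance. *J. ACM* 47(4):617–643.

Lai G, Margot F, Secomandi N (2010) An approximate dynamic programming approach to benchmark practice-based heuristics for natural gas storage valuation. *Oper. Res.* 58(3):564–582.

Lykouris T, Vassilvitskii S (2021) Competitive caching with machine learned advice. *J. ACM* 68(4), Article 24.

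Nadarajah S, Margot F, Secomandi N (2015) Relaxations of approximate linear programs for the real option management of commodity storage. *Management Sci.* 61(12):3054–3076.

Secomandi N (2015) Merchant commodity storage practice revisited. *Oper. Res.* 63(5):1131–1143.

Secomandi N, Lai G, Margot F, Scheller-Wolf A, Seppi DJ (2015) Merchant commodity storage and term-structure model error. *Manufacturing Service Oper. Management* 17(3):302–320.

Wu O, Wang D, Qin Z (2012) Seasonal energy storage operations with limited flexibility: The price-adjusted rolling intrinsic policy. *Manufacturing Service Oper. Management* 14(3):455–471.

Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, arXiv:2506.15392.
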